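# Low-Rank Regression without Restricted Strong Convexity via Progressively Localized Moment Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an estimator for rank constrained regression whose guarantee holds for every design. For a $d\times p$ matrix of rank $r$, with $p\le d$, and any integer $1\le \ell\le rp$, it runs in time $(n+d)^{\mathcal O(\ell)}$ on $n$ samples and has prediction error $\mathcal O(\sigma^2r^2dp/(\ell n))$. It needs no restricted eigenvalue, incoherence or signal strength condition. The bound interpolates between least squares and the minimax rate, and it gains a polynomial factor over least squares in subexponential time. A lower bound for polynomial tests of degree $\ell$ matches the resulting sample size up to a constant factor, for all ranks and aspect ratios. The estimator extends to generalized linear models, to tensors, and to every polynomially parametrized model.

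## 1 Introduction

Rank constraints are used in regression because a $d\times p$ matrix of rank $r$ has about $r(d+p)$ free parameters rather than $dp$. Throughout we take $r\le p\le d$. In trace regression one observes

$$y=\mathcal A(\Theta^*)+z,\qquad \mathcal A(\Theta)=[\langle A_1,\Theta\rangle,\dots,\langle A_n,\Theta\rangle]^\top, \tag{1.1}$$

where $\operatorname{rank}(\Theta^*)\le r$ and $z$ has i.i.d. centered Gaussian entries of variance at most $\sigma^2$. The natural estimator solves

$$\min_{\Theta\in\mathbb R^{d\times p}}\|y-\mathcal A(\Theta)\|_2^2\quad\text{subject to }\operatorname{rank}(\Theta)\le r. \tag{1.2}$$

The benchmark for the prediction error $\frac1n\|\mathcal A(\widehat\Theta-\Theta^*)\|_2^2$ is $\sigma^2rd/n$, the minimax rate for well conditioned designs (Candès and Plan, 2011). Ordinary least squares ignores the rank and guarantees only $\sigma^2dp/n$.

Problem (1.2) is nonconvex, but several efficient methods reach the benchmark. They include nuclear norm regularization (Negahban and Wainwright, 2011), gradient hard thresholding (Jain et al., 2014), and its variance reduced version SVRG-HT (Li et al., 2016). All of them assume restricted strong convexity (RSC), and their guarantees degrade with the restricted condition number $\kappa$. SVRG-HT relaxes the rank to order $\kappa^2r$, and better thresholding rules reduce this to order $\kappa r$ (Liu and Barber, 2020).

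For sparse vectors there is good evidence that polynomial time algorithms must pay for poor conditioning. This holds for estimators with sparse output (Zhang et al., 2014; Lin et al., 2026) and for unrestricted ones (Buhai et al., 2024; Kelner et al., 2024).

RSC is a property of the data, and strongly correlated measurements violate it. So how much is a rank constraint worth on an arbitrary design, given a budget of computation? To our knowledge, only two options have been available. Least squares is fast and gains nothing. Solving (1.2) globally gains the full factor and takes time exponential in $rp$.

We fill in the range between these extremes with a progressively localized moment (PLM) algorithm. Together with least squares, it reaches prediction error $0.01\sigma^2$ on **every** design with

$$n\asymp\frac{r^2dp}{r^2+\ell}\quad\text{samples, in time } d^{\mathcal O(\ell)},\qquad 1\le\ell\le rp. \tag{1.3}$$

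For a square matrix of rank one, $\mathcal O(d^{2-\delta})$ samples thus suffice in time $\exp(\mathcal O(d^\delta\log d))$. We also prove that polynomials of degree $\ell$ cannot even detect the signal from a small constant multiple of (1.3) samples. The upper bound is unconditional. The lower bound is a theorem about low-degree polynomials, and only evidence about general algorithms.

The reason no design condition is needed is algebraic. PLM works with the fitted values $\mathcal A(\Theta)$. Its error is controlled by the number of linearly independent polynomials of degree at most $\ell$ on the set of possible fitted values. A linear map can distort norms arbitrarily, but it cannot increase this number.

Several ingredients come from earlier work.

- Counting polynomials underlies linearization methods for exact equations (Courtois et al., 2000; Johnston et al., 2023).
- The closest robust precursors are due to Diakonikolas and Kane (2020), who bound covering numbers of near-zero sets of polynomials, and Liu and Li (2022), who cluster mixtures by projecting Hermite-type tensors onto spans of tensor powers. Remark 3.5 gives a comparison.
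- Moment relaxations are due to Lasserre (2001) and Parrilo (2000). Barak and Moitra (2016) used their Rademacher complexity for prediction.
- Shrinking a trust region in stages is a standard device (Agarwal et al., 2012).

Section 2 describes PLM, and Section 3 states its computational and statistical guarantees. Section 4 gives the lower bound, and Section 5 compares the results with other methods. The main proofs are in Section 6, and the lemmas are proved in the Appendix.

## 2 Algorithm

**Notation** We write $\|\cdot\|_2$ for the Euclidean norm of a vector or tensor and for the operator norm of a matrix. The $\ell$-th tensor power of $v$ is $v^{\otimes\ell}$, so $\|v^{\otimes\ell}\|_2=\|v\|_2^\ell$. The Gaussian width of $\mathcal K\subset\mathbb R^N$ is $\mathrm w(\mathcal K)=\mathbb E\sup_{v\in\mathcal K}\langle g,v\rangle$, where $g\sim\mathcal N(0,I)$. The letters $C,c$ denote positive absolute constants. Running times count arithmetic operations on real numbers.

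A *pseudo-expectation* is a linear functional $L$ on polynomials of degree at most $2\ell$ such that $L1=1$, and $Lf^2\ge0$ whenever $\deg f\le\ell$. It acts entrywise on vectors. An affine change of variables maps pseudo-expectations to pseudo-expectations. We use two standard facts:

$$L\|B\psi\|_2^2\le\|B\|_2^2\,L\|\psi\|_2^2\qquad\text{and}\qquad (Lf)^{2\ell}\le Lf^{2\ell}. \tag{2.1}$$

Here $B$ is a matrix, $\psi$ is a vector of polynomials of degree at most $\ell$, and $f$ is affine. The first fact holds because $L[\psi\psi^\top]\succeq0$. For the second, put $a=Lf$. The univariate polynomial $s^{2\ell}-a^{2\ell}-2\ell a^{2\ell-1}(s-a)$ is nonnegative and hence a sum of squares. Substitute $s=f$ and apply $L$.

**Algorithm** PLM applies to any model of the form

$$\mathcal M=\{\Phi(w):w\in\mathbb R^m\}\subset\mathbb R^N,$$

where $\Phi$ is a given polynomial map of degree at most $T$. It estimates an unknown $x^*\in\mathcal M$ from a differentiable convex loss $\mathcal F:\mathbb R^N\to\mathbb R$. For (1.1) we take

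$$\Phi(U,V)=\mathcal A(UV^\top),\qquad x^*=\mathcal A(\Theta^*),\qquad\mathcal F(x)=\tfrac12\|y-x\|_2^2, \tag{2.2}$$

with $U\in\mathbb R^{d\times r}$ and $V\in\mathbb R^{p\times r}$. Then $N=n$, $T=2$ and $m=r(d+p)$.

---

**Algorithm 1** Progressively Localized Moment Algorithm (PLM). We write $\psi(\xi)=(1,\xi)^{\otimes\ell}$ for $\xi\in\mathbb R^N$.

**Input:** degree $\ell$, curvature $\alpha$, center $x^{(0)}$, and radius $\rho_0$

**for** $t=0,1,\dots$, with $\rho_t=2^{-t}\rho_0$, **do**

(S1) Compute the orthogonal projector $P_t$ onto $\operatorname{span}\{\psi(\xi):x^{(t)}+\rho_t\xi\in\mathcal M\}$.

(S2) Minimize $\mathcal F(x^{(t)}+\rho_tL\xi)$, to within $\alpha\rho_t^2/16$, over pseudo-expectations $L$ in $\xi$ satisfying

$$L\|\psi(\xi)\|_2^2\le3^\ell\qquad\text{and}\qquad L\|(I-P_t)\psi(\xi)\|_2^2\le N^{-\ell}.$$

(S3) Set $x^{(t+1)}=x^{(t)}+\rho_tL\xi$. If no feasible $L$ was found, set $x^{(t+1)}=x^{(t)}$.

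**end for**

---

The first constraint in (S2) confines $L$ to a neighborhood of the current center. The second makes $L$ nearly respect the equations of $\mathcal M$ of degree at most $\ell$. Step (S2) is a convex program, which we solve by a fixed number of ellipsoid steps specified in Section 6.1.

## 3 Theory

We bound the distance from the iterates to the true point $x^*$. The following quantity takes the place of the restricted condition number.

**Definition 3.1** (Effective Dimension). The Hilbert function $H_\ell$ is the dimension of the space of functions on $\mathcal M$ given by polynomials of degree at most $\ell$. The effective dimension of $\mathcal M$ is $W_\ell=\ell H_\ell^{1/\ell}$.

**Definition 3.2** (Relaxed Directions). Let $P^*$ be the orthogonal projector onto $V^*=\operatorname{span}\{(x-x^*)^{\otimes\ell}:x\in\mathcal M\}$. The set $\mathcal K^*\subset\mathbb R^N$ consists of the vectors $L\zeta$, where $L$ is a pseudo-expectation in $\zeta\in\mathbb R^N$ with

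$$L\|\zeta^{\otimes\ell}\|_2^2\le1\qquad\text{and}\qquad L\|(I-P^*)\zeta^{\otimes\ell}\|_2^2\le N^{-\ell}. \tag{3.1}$$

**Definition 3.3** (Curvature). The loss has curvature $\alpha>0$ if

$$\mathcal F(x^*+h)-\mathcal F(x^*)-\langle\nabla\mathcal F(x^*),h\rangle\ge\frac\alpha2\|h\|_2^2 \tag{3.2}$$

whenever $h$ is a positive multiple of some $v\in\mathcal K^*$ with $\|v\|_2\ge1/5$.

The set $\mathcal K^*$ is used only in the analysis, and it does not depend on the noise. Unlike RSC, condition (3.2) concerns the fitted values. For the loss in (2.2) it holds with $\alpha=1$, whatever the design.

### 3.1 Computational Theory

The analysis rests on two lemmas. The first says that $\mathcal K^*$ is about as narrow as the unit ball of a subspace of dimension $W_\ell$.

**Lemma 3.4.** The set $\mathcal K^*$ is convex, contains $0$, lies in the unit ball, and satisfies

$$\mathrm w(\mathcal K^*)\le6\sqrt{W_\ell}.$$

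Appendix 7.1 contains the proof.

**Remark 3.5.** The quantity $H^{1/\ell}$ also appears in Diakonikolas and Kane (2020). They cover the near-zero set of a space of degree-$\ell$ forms of codimension $H$ by a number of balls exponential in $H^{1/\ell}$. For (1.1), searching such a cover is no faster than searching over low-rank matrices. Lemma 3.4 instead bounds the width of a convex set described by a program of size $N^{\mathcal O(\ell)}$. Its proof uses a projected Hermite tensor, as in Liu and Li (2022), as a sum-of-squares certificate.

The second lemma says that each step moves a short distance and leaves an error in a multiple of $\mathcal K^*$. This holds even though the center $x^{(t)}$ depends on the noise.

**Lemma 3.6.** Every $L$ feasible in (S2) satisfies $\|L\xi\|_2\le2$. If $\|x^{(t)}-x^*\|_2\le\rho_t$, then evaluation at $(x^*-x^{(t)})/\rho_t$ is feasible, and every feasible $L$ satisfies

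$$x^{(t)}+\rho_tL\xi-x^*\in\sqrt6\,\rho_t\,\mathcal K^*.$$

Appendix 7.2 contains the proof. The two lemmas give linear convergence to the statistical error.

**Theorem 3.7.** Suppose that $\mathcal F$ has curvature $\alpha$, that $\nabla\mathcal F$ is $\beta$-Lipschitz, and that $\|x^{(0)}-x^*\|_2\le\rho_0$. Define

$$\omega=\sup_{v\in\mathcal K^*}\langle-\nabla\mathcal F(x^*),v\rangle\qquad\text{and}\qquad\Lambda=2+\frac\beta\alpha+\frac{\|\nabla\mathcal F(x^{(0)})\|_2}{\alpha\rho_0}.$$

Then, for every $t\ge0$,

$$\|x^{(t)}-x^*\|_2\le\max\Big\{2^{-t}\rho_0,\ \frac{200\,\omega}{\alpha}\Big\}. \tag{3.3}$$

Iteration $t$ uses $(N+m+\ell)^{\mathcal O(T\ell)}(1+t+\log\Lambda)$ arithmetic operations and evaluations of $\mathcal F$ and $\nabla\mathcal F$.

The proof is in Section 6.1.

**Remark 3.8.** Two features of Theorem 3.7 are worth noting. **(I)** Neither the error nor the operation count involves the conditioning of $\Phi$. **(II)** The bound holds for all $t$, so the algorithm does not need to know $\omega$ or to stop at the right time.

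### 3.2 Statistical Theory

To apply Theorem 3.7 we only need to count polynomials.

**Lemma 3.9.** (i) If $\mathcal M$ is any linear image of the set of $d\times p$ matrices of rank at most $r$, and $\ell\le rp$, then $W_\ell\le30\,r^2dp/\ell$.

(ii) If $\Phi$ has $m$ variables and degree at most $T$, and $\ell\le m$, then $W_\ell\le(2e)^Tm^T/\ell^{T-1}$.

See Appendix 7.3 for the proof. In Sections 3.2.1–3.2.3 we take $1\le\ell\le rp$, and "with high probability" means with probability at least $1-Ce^{-c\min\{n,rd\}}$.

#### 3.2.1 Low-rank Regression with Arbitrary Design

Run PLM on (2.2) with $\alpha=1$, $x^{(0)}=y$ and $\rho_0=2\sigma\sqrt n$, for $t=\lceil\log_2(2\sqrt n)\rceil$ iterations. Let $\widehat\Theta$ minimize $\|\mathcal A(\Theta)-x^{(t)}\|_2$ over all matrices. Our main result is the following.

**Corollary 3.10.** Let $\mathcal A$ be any linear map and let $\Theta^*$ be any matrix of rank at most $r$. The estimator $\widehat\Theta$ is computed in time $(n+d)^{\mathcal O(\ell)}$, and with high probability

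$$\frac1n\|\mathcal A(\widehat\Theta-\Theta^*)\|_2^2\le C\sigma^2\,\frac{r^2dp}{\ell n}. \tag{3.4}$$

**Remark 3.11.** At $\ell=r^2$, the bound (3.4) is the least squares rate. At $\ell=rp$, it is the benchmark $\sigma^2rd/n$. In between, a gain of order $K$ over least squares costs time $(n+d)^{\mathcal O(Kr^2)}$. For bounded rank, polynomial time therefore gains any constant factor. The design may be chosen adversarially with knowledge of $\Theta^*$.

#### 3.2.2 Correlated Gaussian Ensembles

Suppose that the vectors $\operatorname{vec}(A_i)$ are i.i.d. $\mathcal N(0,\Sigma)$ and independent of $z$, where $\Sigma\succ0$ is known. Let $G$ have rows $\Sigma^{-1/2}\operatorname{vec}(A_i)$. Take

$$\Phi(U,V)=\Sigma^{1/2}\operatorname{vec}(UV^\top),\qquad x^*=\Sigma^{1/2}\operatorname{vec}(\Theta^*),\qquad\mathcal F(x)=\frac1{2n}\|y-Gx\|_2^2.$$

Use $\alpha=1/4$, $x^{(0)}=0$ and any positive $\rho_0\ge\max\{\|x^*\|_2,\sigma\}$. Define $\Theta^{(t)}$ by $\operatorname{vec}(\Theta^{(t)})=\Sigma^{-1/2}x^{(t)}$.

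**Corollary 3.12.** If $n\ge Cr^2dp/\ell$, then with high probability, for all $t$,

$$\|\Sigma^{1/2}\operatorname{vec}(\Theta^{(t)}-\Theta^*)\|_2\le\max\Big\{2^{-t}\rho_0,\ C\sigma\sqrt{\frac{r^2dp}{\ell n}}\Big\},$$

and iteration $t$ takes time $(n+d)^{\mathcal O(\ell)}(1+t)$.

This controls the error on new samples, for any condition number of $\Sigma$. When $\sigma=0$, the iterates converge to $\Theta^*$.

#### 3.2.3 Low-rank Generalized Linear Models

Let the $y_i$ be independent, with densities $\exp\{y_ix_i^*-h(x_i^*)\}$ with respect to a base measure, where $x^*=\mathcal A(\Theta^*)$ and $\operatorname{rank}(\Theta^*)\le r$. Assume that $\|x^*\|_\infty\le B$, that $h''\le\beta$ on $\mathbb R$, and that $h''\ge\alpha>0$ on $[-B,B]$. We treat $\alpha,\beta,B$ as constants. Logistic regression is an example.

Let $\widetilde h$ equal $h$ on $[-B,B]$, and extend it by the second order Taylor polynomials at $\pm B$. Run PLM with $\Phi$ from (2.2), $\mathcal F(x)=\sum_i(\widetilde h(x_i)-y_ix_i)$, $x^{(0)}=0$ and $\rho_0=B\sqrt n$, until $\rho_t\le1$. Define $\widehat\Theta$ as in Section 3.2.1.

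**Corollary 3.13.** For every such design, with high probability, the running time is $(n+d)^{\mathcal O(\ell)}$ and

$$\frac1n\|\mathcal A(\widehat\Theta-\Theta^*)\|_2^2=\mathcal O\Big(\frac{r^2dp}{\ell n}\Big).$$

#### 3.2.4 Tensors and Other Polynomial Models

**Corollary 3.14.** Let $y=\Phi(w^*)+z$, where $\Phi:\mathbb R^m\to\mathbb R^n$ is any polynomial map of degree at most $T$ and $z$ is as in (1.1). Let $\ell\le m$, and use the loss and parameters of Section 3.2.1. PLM runs in time $(n+m)^{\mathcal O(T\ell)}$, and with probability at least $1-e^{-n/2}-e^{-m/2}$,

$$\frac1n\|x^{(t)}-\Phi(w^*)\|_2^2\le C(2e)^T\sigma^2\,\frac{m^T}{\ell^{T-1}n}.$$

For regression on tensors in $(\mathbb R^d)^{\otimes T}$ of CP rank $r$, take $m=Trd$. For fixed $T$, the error is of order $\sigma^2(rd)^T/(\ell^{T-1}n)$ on every design. The corollary also covers phase retrieval from noisy squared magnitudes and networks with polynomial activations.

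All four corollaries are proved in Section 6.2.

## 4 A Matching Lower Bound

We use the low-degree framework (Hopkins, 2018; Kunisky et al., 2019). There, polynomials of degree $\ell$ stand in for algorithms of running time $e^{\ell}$, up to logarithmic factors in the exponent. Our instance is a low-rank version of the negatively spiked designs of Buhai et al. (2024) and Kelner et al. (2024). The calculation follows the approach of Bandeira et al. (2020).

Let $J=\sum_{i\le r}e_ie_i^\top\in\mathbb R^{d\times p}$. Let $O_1$ and $O_2$ be independent Haar orthogonal matrices of sizes $d$ and $p$, and define the unit vector $\theta=\operatorname{vec}(O_1JO_2^\top)/\sqrt r$. For $\kappa\ge1$, consider two distributions of $(A_i,y_i)_{i\le n}$.

- Under $\mathbb Q$, all entries are independent $\mathcal N(0,1)$.
- Under $\mathbb P$, draw $\theta$ once. Given $\theta$, the samples are independent, with $\operatorname{vec}(A_i)\sim\mathcal N(0,I-(1-1/\kappa)\theta\theta^\top)$ and $y_i=\sqrt{\kappa/2}\,\langle\operatorname{vec}(A_i),\theta\rangle+z_i$. The noise $z_i\sim\mathcal N(0,1/2)$ is independent of the design.

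Both are instances of (1.1) with $\sigma=1$. Under $\mathbb Q$ we have $\Theta^*=0$. Under $\mathbb P$ the design covariance has condition number $\kappa$, and $\|\mathcal A(\Theta^*)\|_2^2/n$ concentrates at $1/2$. An estimator with prediction error at most $0.01$ therefore distinguishes the two by thresholding $\|\mathcal A(\widehat\Theta)\|_2$.

**Theorem 4.1.** Let $\varepsilon\in(0,1)$, and suppose that

$$n+\ell\le\frac{\varepsilon^2}{240}\,W,\qquad\text{where }W=\min\Big\{\kappa\sqrt{dp},\ \frac{r^2dp}{r^2+\ell}\Big\}.$$

Then every polynomial $f$ of degree at most $\ell$ in the data satisfies

$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le\varepsilon\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

The same holds for tensors of order $T$, with $\kappa=d^{T/2}$ and $W=d^T/\ell^{T-1}$, when $\theta$ is the tensor product of $T$ independent uniform unit vectors in $\mathbb R^d$.

Section 6.3 gives the proof.

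**Remark 4.2.** For $\kappa=\sqrt{dp}$ and $\ell\le c\,rp$, the threshold matches (1.3) up to a constant factor. For rank-one tensors of fixed order and $\ell\le cd$, it matches Corollary 3.14.

For square matrices of rank one, the threshold is of order $\min\{\kappa d,\ d^2/\ell\}$. Nuclear norm regularization attains the first term, and PLM attains the second. Within this framework, extra computation does not reduce the cost of conditioning until $\ell$ reaches order $d/\kappa$. Beyond that point, conditioning no longer matters.

## 5 Discussion

Table 1 compares PLM with existing estimators for (1.1).

Table 1: Prediction error in units of $\sigma^2/n$, up to constants.

| Method | Condition on design | Time | Error |
| --- | --- | --- | --- |
| Least squares | None | Polynomial | $dp$ |
| SVRG-HT | RSC and restricted smoothness | Polynomial | $\operatorname{poly}(\kappa)\,rd$ |
| Nuclear norm | RSC | Polynomial | $\kappa\,rd$ |
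| PLM | None | $(n+d)^{\mathcal O(\ell)}$ | $r^2dp/\ell$ |

Continuous tradeoffs between time and samples are known for random instances of constraint satisfaction (Raghavendra et al., 2017) and sparse PCA (Ding et al., 2023). In Corollary 3.10 only the noise is random. Barak et al. (2017) find approximately rank-one matrices in arbitrary subspaces in subexponential time. Their accuracy is measured in Frobenius norm, which does not control the prediction error on an ill conditioned design.

Our two bounds meet for a simple reason. Let $\theta,\theta'$ be independent copies of a random unit vector in a model. The second moment matrix of $\theta^{\otimes\ell}$ has trace one and rank at most $H_\ell$, so $\mathbb E\langle\theta,\theta'\rangle^{2\ell}\ge1/H_\ell$. The upper bound depends on $H_\ell$, and the lower bound depends on this moment. Haar distributed low-rank matrices attain the inequality up to a factor $C^\ell$.

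The results have three limitations. First, $\widehat\Theta$ need not have low rank. Second, PLM is meant to establish what is computable, and we report no experiments. Third, the method does not settle the corresponding question for sparse vectors. No nonzero polynomial of degree at most $k$ vanishes on all $k$-sparse vectors, so the count gives no gain for $\ell\le k$.

## 6 Proofs of Main Results

### 6.1 Proof of Theorem 3.7

**Part 1.** We first bound the cost of an iteration, and show that (S2) reaches its stated accuracy whenever $\|x^{(t)}-x^*\|_2\le\rho_t$.

For (S1), expand $\psi((\Phi(w)-x^{(t)})/\rho_t)$ in monomials of $w$. The range of $P_t$ is the span of the at most $(m+1)^{T\ell}$ coefficient vectors, so linear algebra gives $P_t$.

In (S2) the variables are the values of $L$ on nonconstant monomials. There are $M\le(N+1)^{2\ell}$ of them. Each is an entry of the positive semidefinite matrix $L[\psi\psi^\top]$, whose trace is at most $3^\ell$. Hence the feasible set lies in a ball of radius $R=3^\ell\sqrt M$.

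Suppose that $\|x^{(t)}-x^*\|_2\le\rho_t$, and let $L_*$ be evaluation at $(x^*-x^{(t)})/\rho_t$. Its two constraint values are at most $2^\ell$ and $0$. Let $L_0$ be expectation under $\mathcal N(0,I)$. By Jensen's inequality,

$$L_0\|\psi\|_2^2=\mathbb E(1+\chi_N^2)^\ell\le\mathbb E(\chi^2_{N+1})^\ell\le(N+2\ell)^\ell.$$

Under $L_0$, the Gram matrix of the $k\le(N+1)^\ell$ monomials of degree at most $\ell$ is positive definite. Its entries are integers bounded by $(2\ell)^\ell$. Its determinant is thus at least one, and its smallest eigenvalue is at least $\lambda=(k(2\ell)^\ell)^{-k}$.

Put $\eta=\frac12N^{-\ell}(N+2\ell)^{-\ell}$. The functional $(1-\eta)L_*+\eta L_0$ satisfies both constraints with slack at least $\eta$, and its Gram matrix dominates $\eta\lambda I$. Changing each variable by at most $\delta$ changes the constraint values, and the Gram matrix in operator norm, by at most $(N+1)^{2\ell}\delta$. So the feasible set contains a ball of radius $\delta=\eta\lambda(N+1)^{-2\ell}$.

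By Lemma 3.6, $\|x^{(t)}-x^{(0)}\|_2\le4\rho_0$. On the feasible set, the objective therefore differs from $\mathcal F(x^{(t)})$ by at most

$$2\rho_t\big(\|\nabla\mathcal F(x^{(0)})\|_2+4\beta\rho_0\big)+2\beta\rho_t^2\le10\cdot2^t\Lambda\,\alpha\rho_t^2=:D.$$

After $s\ge2M^2\log(R/\delta)$ steps, the ellipsoid method has found a feasible point within $(2DR/\delta)e^{-s/(2M^2)}$ of the optimal value (Bubeck, 2015, Theorem 2.4). We run it for $s=\lceil2M^2\log(320\cdot2^t\Lambda R/\delta)\rceil$ steps, which gives accuracy $\alpha\rho_t^2/16$. Separation from the semidefinite cone is done by symmetric Gaussian elimination. Since $\log(R/\delta)=(N+\ell)^{\mathcal O(\ell)}$, the operation count follows.

If $\|x^{(t)}-x^*\|_2>\rho_t$, the same number of steps returns either a feasible point or none. We use no accuracy guarantee in that case.

**Part 2.** We now prove (3.3). We claim that

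$$\|x^{(t)}-x^*\|_2\le\rho_t\ \text{ and }\ \rho_t\ge40\omega/\alpha\quad\Longrightarrow\quad\|x^{(t+1)}-x^*\|_2\le\rho_{t+1}. \tag{6.1}$$

By Lemma 3.6, $h=x^{(t+1)}-x^*=\sqrt6\rho_tv$ for some $v\in\mathcal K^*$. If $\|v\|_2<1/5$, then $\|h\|_2<\rho_t/2$. Otherwise (3.2) applies. Since $L_*$ is feasible, Part 1 gives $\mathcal F(x^{(t+1)})\le\mathcal F(x^*)+\alpha\rho_t^2/16$. Therefore

$$\frac\alpha2\|h\|_2^2\le\langle-\nabla\mathcal F(x^*),h\rangle+\frac{\alpha\rho_t^2}{16}\le\sqrt6\,\rho_t\omega+\frac{\alpha\rho_t^2}{16}\le\frac{\alpha\rho_t^2}8,$$

where we used $16\sqrt6<40$. This proves (6.1).

Let $\tau\le\infty$ be the first index with $\rho_\tau<40\omega/\alpha$. By induction, $\|x^{(t)}-x^*\|_2\le\rho_t$ for $t\le\tau$. Step $j$ always moves by at most $2\rho_j$. So for $t>\tau$,

$$\|x^{(t)}-x^*\|_2\le\rho_\tau+2\sum_{j\ge\tau}\rho_j=5\rho_\tau<200\,\omega/\alpha.\qquad\blacksquare$$

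### 6.2 Proofs of Corollaries 3.10 and 3.12–3.14

Put $W=r^2dp/\ell\ge rd$. For the three matrix models, Lemmas 3.4 and 3.9 give $\mathrm w(\mathcal K^*)\le33\sqrt W$. Since $\mathcal K^*$ lies in the unit ball, the map $g\mapsto\sup_{v\in\mathcal K^*}\langle g,v\rangle$ is 1-Lipschitz. Gaussian concentration gives

$$\Pr\Big(\sup_{v\in\mathcal K^*}\langle g,v\rangle>34\sqrt W\Big)\le e^{-W/2},\qquad\Pr\big(\|z\|_2>2\sigma\sqrt n\big)\le e^{-n/2}. \tag{6.2}$$

**Corollary 3.10.** Here $\alpha=\beta=1$, $\Lambda=3$ and $-\nabla\mathcal F(x^*)=z$. By (6.2), with high probability $\|x^{(0)}-x^*\|_2\le\rho_0$ and $\omega\le34\sigma\sqrt W$. Since $2^{-t}\rho_0\le\sigma$, Theorem 3.7 gives $\|x^{(t)}-x^*\|_2\le C\sigma\sqrt W$. The vector $\mathcal A(\widehat\Theta)$ is the projection of $x^{(t)}$ onto a subspace containing $x^*$, so it obeys the same bound.

**Corollary 3.12.** Let $S=\{v/\|v\|_2:v\in\mathcal K^*,\ \|v\|_2\ge1/5\}$. As $\mathcal K^*$ is convex and contains $0$, we have $S\subset5\mathcal K^*$. The set $S$ does not depend on $G$. Gordon's theorem (Gordon, 1988) states that for a fixed subset $S$ of the unit sphere,

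$$\inf_{v\in S}\|Gv\|_2\ge\sqrt{n-1}-\mathrm w(S)-u$$

with probability at least $1-e^{-u^2/2}$. For $u=\sqrt W$ and $n\ge CW$, the right side is at least $\sqrt n/2$. This gives curvature $1/4$.

Given $z$, the vector $-\nabla\mathcal F(x^*)=G^\top z/n$ is distributed as $\|z\|_2\,g/n$. Hence (6.2) gives $\omega\le68\sigma\sqrt{W/n}$ with high probability. Also $\|G\|_F^2\le4ndp$ with high probability, so we may take $\beta=4dp$, and then $\Lambda\le Cdp$. Now apply Theorem 3.7.

**Corollary 3.13.** The loss is $\alpha$-strongly convex, and its gradient is $\beta$-Lipschitz. The vector $\epsilon=-\nabla\mathcal F(x^*)$ has independent entries $y_i-h'(x_i^*)$, with

$$\log\mathbb Ee^{s\epsilon_i}=h(x_i^*+s)-h(x_i^*)-sh'(x_i^*)\le\beta s^2/2.$$

Talagrand's comparison theorem (Vershynin, 2018, Theorems 8.5.5 and 8.6.1) states that for such a vector, and any subset $\mathcal K$ of the unit ball containing $0$,

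$$\sup_{v\in\mathcal K}\langle\epsilon,v\rangle\le C\sqrt\beta\,(\mathrm w(\mathcal K)+u)$$

with probability at least $1-2e^{-u^2}$. Taking $\mathcal K=\mathcal K^*$ and $u=\sqrt W$ gives $\omega\le C\sqrt{\beta W}$. Taking the whole ball and $u=\sqrt n$ gives $\|\epsilon\|_2\le C\sqrt{\beta n}$, so $\Lambda=\mathcal O(1)$. We conclude as for Corollary 3.10.

**Corollary 3.14.** Repeat the proof of Corollary 3.10 with $W=(2e)^Tm^T/\ell^{T-1}\ge m$, using Lemma 3.9(ii). $\blacksquare$

### 6.3 Proof of Theorem 4.1

**Part 1.** We reduce the claim to moments of the overlap $q=\langle\theta,\theta'\rangle$ of two independent draws of $\theta$.

Let $h_\gamma$ be the orthonormal Hermite polynomials under $\mathbb Q$, indexed by multi-indices $\gamma$. Write $\mathbb E_\theta$ for expectation under $\mathbb P$ given $\theta$. By Cauchy–Schwarz, it suffices to show that

$$\Gamma=\sum_{1\le|\gamma|\le\ell}(\mathbb E_{\mathbb P}h_\gamma)^2=\mathbb E_{\theta,\theta'}\sum_{1\le|\gamma|\le\ell}(\mathbb E_\theta h_\gamma)(\mathbb E_{\theta'}h_\gamma)\le\varepsilon^2.$$

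Given $\theta$, one sample is a centered Gaussian vector with covariance $I+M_\theta$, where

$$M_\theta=-a\,\theta\theta^\top+b\,(\theta e_y^\top+e_y\theta^\top),\qquad a=1-\frac1\kappa,\quad b=\frac1{\sqrt{2\kappa}}.$$

Here $e_y$ is the coordinate vector of the response. For one sample, the Hermite generating function gives

$$\sum_\gamma(\mathbb E_\theta h_\gamma)\frac{u^\gamma}{\sqrt{\gamma!}}=\exp(u^\top M_\theta u/2).$$

The monomials $u^\gamma/\sqrt{\gamma!}$ are orthonormal when $u$ is a standard complex Gaussian vector. So for small $s>0$, a Gaussian integral gives

$$\sum_\gamma s^{|\gamma|}(\mathbb E_\theta h_\gamma)(\mathbb E_{\theta'}h_\gamma)=\mathbb E_u\,e^{s(u^\top M_\theta u+\bar u^\top M_{\theta'}\bar u)/2}=\det\begin{pmatrix}I&-sM_\theta\\-sM_{\theta'}&I\end{pmatrix}^{-1/2}.$$

For $n$ samples, the corresponding series is thus $\det(I-s^2M_\theta M_{\theta'})^{-n/2}$.

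Write $M_\theta=[\theta\ e_y]K[\theta\ e_y]^\top$ with $K=\begin{pmatrix}-a&b\\b&0\end{pmatrix}$. The nonzero eigenvalues of $M_\theta M_{\theta'}$ are those of $(K\operatorname{diag}(q,1))^2$. They are therefore squares of roots of $\lambda^2+aq\lambda-b^2q$. Each root satisfies $|\lambda|\le|q|+b\sqrt{|q|}$, and hence

$$|\lambda|^2\le Z:=2q^2+|q|/\kappa.$$

The coefficients of the series are then bounded in absolute value by those of $(1-s^2Z)^{-n}$. It follows that

$$\Gamma\le\sum_{1\le j\le\ell/2}\binom{n+j-1}{j}\mathbb EZ^j\le\sum_{1\le j\le\ell/2}\Big(\frac{e(n+\ell)}j\,\|Z\|_{L^j}\Big)^j. \tag{6.3}$$

**Part 2.** We show that $\|Z\|_{L^j}\le44j/W$ for $j\le\ell/2$.

Let $G=O|G|$ be the polar decomposition of a standard Gaussian $d\times d$ matrix. The factor $O$ is Haar distributed and independent of $|G|$, and $\mathbb E|G|=\nu_dI$ for some scalar $\nu_d$. Thus $O=\mathbb E[G\mid O]/\nu_d$. We have $\mathbb E\operatorname{tr}|G|^2=d^2$ and $\mathbb E\operatorname{tr}|G|^4=d^2(2d+1)\le3d^3$. Hölder's inequality gives $d^2\le(d\nu_d)^{2/3}(3d^3)^{1/3}$, so $\nu_d^2\ge d/3$.

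By invariance, $q$ is distributed as $\frac1r\sum_{i,k\le r}(O_1)_{ik}(O_2)_{ik}$. By Jensen's inequality, its even moments can only increase when $O_1$ and $O_2$ are replaced by independent Gaussian matrices divided by $\nu_d$ and $\nu_p$. The inner product of two independent standard Gaussian vectors in $\mathbb R^{r^2}$ has $2j$-th moment

$$(2j-1)!!\prod_{i=0}^{j-1}(r^2+2i)\le\big(2j(r^2+2j)\big)^j.$$

Therefore

$$\|q\|_{L^{2j}}^2\le\frac{18j(r^2+2j)}{r^2dp}.$$

Since $2j\le\ell$, this gives $\|q^2\|_{L^j}\le18j/W$. Since $r^2+2j\le3jr^2$, it also gives $\|q\|_{L^j}\le8j/\sqrt{dp}\le8j\kappa/W$. Together these yield $\|Z\|_{L^j}\le44j/W$.

In the tensor case, $q$ is a product of $T$ independent overlaps of uniform unit vectors. Each has $2j$-th moment at most $(2j/d)^j$. Hence $\|q\|_{L^{2j}}^2\le(2j/d)^T\le2j/W$. As $\kappa\ge\sqrt W$, we get $\|Z\|_{L^j}\le6j/W$.

In both cases the base in (6.3) is at most $44e(n+\ell)/W\le\varepsilon^2/2$. Summing the geometric series gives $\Gamma\le\varepsilon^2$. $\blacksquare$

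## 7 Appendix

### 7.1 Proof of Lemma 3.4

The constraints (3.1) are linear in $L$, and evaluation at $0$ satisfies them. So $\mathcal K^*$ is convex and contains $0$. For a unit vector $u$, (2.1) gives

$$\langle u,L\zeta\rangle^{2\ell}\le L\langle u^{\otimes\ell},\zeta^{\otimes\ell}\rangle^2\le L\|\zeta^{\otimes\ell}\|_2^2\le1.$$

Hence $\mathcal K^*$ lies in the unit ball.

The span of the values of a vector-valued function has the same dimension as the span of its coordinate functions. The coordinates of $(x-x^*)^{\otimes\ell}$ are polynomials of degree at most $\ell$ on $\mathcal M$. Thus $\dim V^*\le H_\ell$.

**Step 1: the Hermite tensor.** Let $\mathrm{He}_\ell$ be the monic Hermite polynomial for the standard Gaussian measure. It has the parity of $\ell$, so the right side of

$$\langle\mathsf H(g),\zeta^{\otimes\ell}\rangle=\|\zeta\|_2^\ell\,\mathrm{He}_\ell\big(\langle g,\zeta\rangle/\|\zeta\|_2\big)$$

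is a homogeneous polynomial of degree $\ell$ in $\zeta$. This identity defines a symmetric tensor $\mathsf H(g)$.

For jointly Gaussian standard variables with correlation $\varrho$, the product of their $\mathrm{He}_\ell$ values has mean $\ell!\varrho^\ell$. Therefore

$$\mathbb E\,\langle\mathsf H(g),\zeta^{\otimes\ell}\rangle\langle\mathsf H(g),\zeta'^{\otimes\ell}\rangle=\ell!\,\langle\zeta^{\otimes\ell},\zeta'^{\otimes\ell}\rangle.$$

Tensor powers span the symmetric tensors, so $\mathsf H(g)$ has second moment matrix $\ell!\,I$ on that space. In particular,

$$\mathbb E\|P^*\mathsf H(g)\|_2^2\le\ell!\,H_\ell\qquad\text{and}\qquad\mathbb E\|\mathsf H(g)\|_2^2\le\ell!\,N^\ell. \tag{7.1}$$

**Step 2: a sum-of-squares inequality.** The roots of $\mathrm{He}_\ell$ are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{\ell-1}$. They lie in $[-2\sqrt\ell,2\sqrt\ell]$. So $|\mathrm{He}_\ell(a)|\ge(|a|/2)^\ell$ when $|a|\ge4\sqrt\ell$, while $a^{2\ell}\le(16\ell)^\ell$ otherwise. The even polynomial

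$$Q(a)=4^\ell\,\mathrm{He}_\ell(a)^2+(16\ell)^\ell-a^{2\ell}$$

is thus nonnegative. Hence $Q=f_1^2+f_2^2$ with $\deg f_i\le\ell$.

Split $s^\ell f_i(a/s)=b_i(a,s^2)+s\,c_i(a,s^2)$ into its even and odd parts in $s$. Since $s^{2\ell}Q(a/s)$ is even in $s$,

$$s^{2\ell}Q(a/s)=\sum_{i=1}^2\big(b_i(a,s^2)^2+s^2c_i(a,s^2)^2\big).$$

Substitute $a=\langle g,\zeta\rangle$ and $s^2=\sum_j\zeta_j^2$. The right side becomes a sum of squares of polynomials in $\zeta$ of degree at most $\ell$. So every pseudo-expectation satisfies

$$L\langle g,\zeta\rangle^{2\ell}\le4^\ell L\langle\mathsf H(g),\zeta^{\otimes\ell}\rangle^2+(16\ell)^\ell L\|\zeta\|_2^{2\ell}. \tag{7.2}$$

**Step 3: the width.** Decompose

$$\langle\mathsf H(g),\zeta^{\otimes\ell}\rangle=\langle P^*\mathsf H(g),\zeta^{\otimes\ell}\rangle+\langle\mathsf H(g),(I-P^*)\zeta^{\otimes\ell}\rangle.$$

Let $L$ satisfy (3.1). The inequality $L(f+f')^2\le2Lf^2+2Lf'^2$ and (2.1) give

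$$L\langle\mathsf H(g),\zeta^{\otimes\ell}\rangle^2\le2\|P^*\mathsf H(g)\|_2^2+2N^{-\ell}\|\mathsf H(g)\|_2^2.$$

The right side does not depend on $L$, and by (7.1) its mean is at most $4\ell^\ell H_\ell$. Combining this with (7.2) and (2.1),

$$\mathbb E\sup_{v\in\mathcal K^*}\langle g,v\rangle^{2\ell}\le4(4\ell)^\ell H_\ell+(16\ell)^\ell\le2(16\ell)^\ell H_\ell.$$

Jensen's inequality gives $\mathrm w(\mathcal K^*)\le4\sqrt2\,\big(\ell H_\ell^{1/\ell}\big)^{1/2}\le6\sqrt{W_\ell}$. $\blacksquare$

### 7.2 Proof of Lemma 3.6

For a unit vector $u$, (2.1) gives $\langle u,L\xi\rangle^{2\ell}\le L\langle(0,u)^{\otimes\ell},\psi(\xi)\rangle^2\le3^\ell$. So $\|L\xi\|_2\le\sqrt3<2$.

Now suppose that $b=(x^{(t)}-x^*)/\rho_t$ has norm at most one. Then $\psi(-b)$ lies in the range of $P_t$, and $\|\psi(-b)\|_2^2\le2^\ell$. Hence evaluation at $-b$ is feasible.

Let $B=[\,b\ \ I\,]\in\mathbb R^{N\times(N+1)}$, so that $\|B\|_2^2\le2$. Define

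$$\zeta=\frac{B(1,\xi)}{\sqrt6}=\frac{x^{(t)}+\rho_t\xi-x^*}{\sqrt6\,\rho_t},\qquad\text{so that}\qquad\zeta^{\otimes\ell}=6^{-\ell/2}B^{\otimes\ell}\psi(\xi).$$

If $x^{(t)}+\rho_t\xi\in\mathcal M$, then $\zeta^{\otimes\ell}\in V^*$. Therefore $(I-P^*)B^{\otimes\ell}P_t=0$, and for all $\xi$,

$$(I-P^*)\zeta^{\otimes\ell}=6^{-\ell/2}(I-P^*)B^{\otimes\ell}(I-P_t)\psi(\xi).$$

For feasible $L$, (2.1) now gives

$$L\|\zeta^{\otimes\ell}\|_2^2\le6^{-\ell}2^\ell3^\ell=1\qquad\text{and}\qquad L\|(I-P^*)\zeta^{\otimes\ell}\|_2^2\le3^{-\ell}N^{-\ell}.$$

The image of $L$ under the affine map $\xi\mapsto\zeta$ thus satisfies (3.1), and $L\zeta\in\mathcal K^*$. $\blacksquare$

### 7.3 Proof of Lemma 3.9

(i) Write each point of $\mathcal M$ as a linear function of $UV^\top$. A polynomial of degree at most $\ell$ on $\mathcal M$ pulls back to a polynomial of degree at most $\ell$ in $U$ and at most $\ell$ in $V$. Distinct functions on $\mathcal M$ have distinct pullbacks. Since $\ell\le rp\le rd$,

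$$H_\ell\le\binom{rd+\ell}{\ell}\binom{rp+\ell}{\ell}\le\Big(\frac{2erd}\ell\Big)^\ell\Big(\frac{2erp}\ell\Big)^\ell.$$

The claim follows from $4e^2<30$.

(ii) The pullback under $\Phi$ has degree at most $T\ell$ in $m$ variables. Since $\ell\le m$,

$$H_\ell\le\binom{m+T\ell}{T\ell}\le\Big(e\Big(1+\frac m{T\ell}\Big)\Big)^{T\ell}\le\Big(\frac{2em}\ell\Big)^{T\ell}.\qquad\blacksquare$$
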